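# Learning Factored Markov Decision Processes with Unawareness at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Innes and Lascarides (2019) study an agent that starts out unaware of some variables and actions of a factored Markov decision process, and discovers them through an expert with tolerance $\beta$. Their guarantee of error at most $\beta$ has no rate, and assumes that every variable affects the optimal policy. We remove that assumption and find the optimal dependence on the size of the problem. With the same corrections, and the same question asked at times of the agent's choosing, $O(|A^+|(\sqrt{|\mathcal S|}+L))$ episodes suffice to come within a fixed margin of $\beta$. Here $\mathcal S$ and $A^+$ are the true states and actions, and $L$ is the length of the problem's description. For a fixed number of actions, we prove a matching lower bound. Agents that ask only after conflicting advice, as the earlier agent does, need $\Omega(|A^+||\mathcal S|^{1-1/|A^+|})$ episodes.

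## 1 Introduction

A factored Markov decision process (FMDP) can describe exponentially many states in a few bits. An agent that observes all the variables can learn from an amount of experience polynomial in the size of the transition tables (Kearns and Koller, 1999). Innes and Lascarides (2019) consider an agent that must first find out which variables and actions exist. An expert occasionally recommends a better action. When recommendations conflict, the agent asks which variable distinguishes the situations involved. Their Theorem 1 states that the agent's average error tends to a limit no greater than the expert's tolerance, provided every variable is relevant to the optimal policy. It does not say how long this takes.

To see the difficulty, take a greenhouse controller with fifty sensors and no notion of soil acidity. If it asks how Monday differed from Tuesday, the gardener can truthfully name a sensor it already has. The answer must be new only when all fifty readings agree. Such coincidences are rare, and their frequency depends on the controller's own changing behaviour.

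We make three contributions. First, we give an agent with a finite-time guarantee that needs no relevance assumption (Section 3). The bound grows as the square root of the number of states, *plus* the description length, and does not depend on how long episodes last. Second, we show that both terms are necessary, and that with three or more actions the earlier agent is provably slower (Section 4.2). Third, we show how the rules for asking questions affect the rate (Section 4.1). The table lists the number of episodes needed at fixed accuracy, confidence and tolerance. The lower bounds involving $L$ are for fixed $|A^+|$ and $L\le|\mathcal S|$.

| Questions | Sufficient (order) | Necessary (order) |
|---|---|---|
| Only after a conflict | $\lvert A^+\rvert\lvert\mathcal S\rvert$ | $\lvert A^+\rvert\lvert\mathcal S\rvert^{1-1/\lvert A^+\rvert}$ |
| At any time | $\lvert A^+\rvert(\sqrt{\lvert\mathcal S\rvert}+L)$ | $\sqrt{\lvert\mathcal S\rvert}+L$ |
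| Excluding known variables | $\lvert A^+\rvert(L+\ln\lvert\mathcal S\rvert)$ | $L$ |

All proofs are in the technical supplement. Throughout, $c$ denotes a sufficiently large absolute constant.

## 2 The Learning Task

### 2.1 Episodic Factored Decision Processes

The states $\mathcal S$ are the joint assignments to a finite set $\mathcal X^+$ of variables, each with finitely many and at least two values. The action set $A^+$ is finite. An episode starts in a non-terminal state drawn from a fixed distribution, and stops at a terminal state. Episode $n$ has return $G^n=\sum_i\gamma^i\mathcal R(s_{i,n})$, where $\gamma\in(0,1)$ is known. We scale rewards so that $|\mathcal R|\le(1-\gamma)/2$, which puts every return in $[-\frac12,\frac12]$.

A *policy* is a map from states to actions, and a *plan* is a distribution over policies. Let $V_+$ and $Q_+$ be the optimal value and action-value functions, and let $\bar V$ be the mean of $V_+$ at the start state. For a plan $\rho$, let $\mathit{Err}(\rho)$ be $\bar V$ minus the expected return of a policy drawn from $\rho$. The agent's performance is measured by

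$$\mathit{Err}(1,N)=\bar V-\frac1N\sum_{n=1}^N G^n .$$

A policy is *proper* if it reaches a terminal state almost surely from every state. We assume throughout that optimal policies are proper. This is the assumption of Innes and Lascarides, read as covering each optimal policy when there are ties. Otherwise an agent could loop optimally forever and never be advised.

### 2.2 Describing an FMDP

Fix an encoding of FMDPs with rational parameters as non-empty bit strings. A string names the variables, their values and the actions. It specifies the start distribution, terminal states, reward and dynamic Bayesian networks in factored form, using decision trees or tables. We call each valid string $M$ a *model*. The true problem has a model $M^+$ of length $L$, which the agent does not know.

## 3 Overcoming Unawareness

At step $t$ the agent knows variables $\mathcal X^t\subseteq\mathcal X^+$ and a non-empty set of actions $A^t\subseteq A^+$. It observes only those variables and can take only those actions. A *cell* is the set of states sharing an assignment to $\mathcal X^t$, and $Y$ denotes the current number of cells. The agent becomes aware of a variable or action when the expert names it. Past values of a new variable stay hidden.

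### 3.1 Expert Guidance

#### 3.1.1 Corrections

We use the expert of Innes and Lascarides, whose tolerance consists of integers $\mu,\kappa\ge0$ and a number $\beta\in[0,1]$. Let global step $t$ be step $m$ of episode $n$. Let the last correction have come at step $t'$ in episode $n'$, where initially $t'=0$ and $n'=1$. Write

$$\hat G^n_m=\sum_{i<m}\gamma^i\mathcal R(s_{i,n})+\gamma^mV_+(s_{m,n}).$$

The expert corrects the action $a_t$ exactly when all of the following hold:

$$t-t'>\mu, \tag{1}$$

$$\sum_{i=n'}^{n-1}(\bar V-G^i)+(\bar V-\hat G^n_m)>\beta(n-n'+1)\quad\text{or}\quad m>\kappa, \tag{2}$$

$$Q_+(s_t,a_t)<V_+(s_t). \tag{3}$$

A correction names some $a'$ with $Q_+(s_t,a')>Q_+(s_t,a_t)$. This action need not be optimal. The expert may choose among truthful utterances by any rule that depends on the past.

**Lemma 1.** *From any point in an episode, the following hold almost surely.*

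*(a) An agent following a fixed policy finishes the episode or is corrected.*

*(b) An agent choosing uniformly among its currently known actions finishes the episode.*

#### 3.1.2 Questions

Given two states $s$ and $s'$ that it has encountered, the agent may ask:

$$\text{Which }X\in\mathcal X^+\text{ has }s[X]\ne s'[X]? \tag{4}$$

The expert names one such variable, or replies that there is none. If $s$ and $s'$ are distinct states in one cell, the variable is necessarily new. The agent of Innes and Lascarides asks (4) only after conflicting advice. Our main agent also asks at other times, which Section 4.2 shows is essential.

#### 3.1.3 What Silence Guarantees

An agent that is seldom corrected must be performing well. We need a version of this principle that lets the agent repeat old behaviour, however often the repetitions are corrected.

**Definition 1 (Regular Agent).** An agent is *regular* if its episodes end almost surely, each episode $n$ begins by drawing a policy from a plan $\rho_n$ determined by the past, and each episode is a *lesson* or a *replay*, subject to these rules.

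1. In a lesson, the agent follows the drawn policy at least until it is corrected. An uncorrected lesson is followed by a lesson with the same plan.
2. In each maximal run of lessons, those after the first corrected lesson are called *recorded*. Each maximal run of replays, called an *audit*, follows a run of lessons and uses the plan of each of its recorded lessons twice.
3. If episode $n$ is a replay, the agent follows the drawn policy for $T$ steps or until the episode ends, where $\gamma^T\le2^{-n}$.

For $\epsilon\in(0,1)$, put

$$\tau_\epsilon=\frac{\mu}{\epsilon}+\frac{\ln(2/\epsilon)}{\epsilon^2}.$$

**Lemma 2.** *Consider a regular agent, an integer $C\ge1$, and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, either more than $C$ lessons are corrected, or*

$$\mathit{Err}(1,N)\le\beta+\epsilon\quad\text{for all }N\ge c\,\tau_\epsilon\,(C+\ln(1/\delta)).$$

*If almost surely only finitely many lessons are corrected, then $\mathit{Err}(1,N)$ converges almost surely to a limit of at most $\beta$.*

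### 3.2 Discovering Variables

A hidden variable does no harm if its value can be inferred from what the agent sees. A *decoder* is a set $g$ containing exactly one state $g(y)$ from each cell $y$. For a distribution $P$ over sets of states $\omega$, define its *ambiguity* by

$$d(P)=\min_g P(\omega\not\subseteq g).$$

For us, $\omega$ is the set of states visited in an episode. The next lemma says that ambiguous episodes soon produce a pair of states for which (4) has a new answer.

**Lemma 3.** *Draw two sets from each of $P_1,\dots,P_h$, all independently. The probability that their union has at most one state in each of the $Y$ cells is at most*

$$\exp\Big(1-\frac{1}{4\sqrt Y}\sum_{i=1}^h d(P_i)\Big).$$

### 3.3 Acting on Hidden Variables

The agent gives each model an initial weight $w_M=4^{-|M|}$, so the total weight $W$ is at most 1. It permanently discards any model lacking a known action, or lacking a known variable with the right set of values. A *committee* $F$ is a finite set of remaining models with weight at least $W/2$.

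Let $b_M(s)$ maximize the optimal action-value of model $M$ at $s$ over the *known* actions, with ties broken by a fixed rule. Given a decoder $g$ for its own state space, $M$ votes for $b_M(g(y))$ in cell $y$. If $g$ is drawn from a distribution $\lambda_M$, write $v_M(y,a)$ for the probability that this vote is $a$.

There is a circularity here. The best decoder depends on which states the agent visits, and those depend on the votes. We resolve it with an equilibrium. Let $P_M^\rho$ be the law, in $M$, of the set of states visited by a policy drawn from $\rho$ and followed until termination, or forever.

**Lemma 4.** *For every committee $F$ there are a plan $\rho$, supported on maps from cells to $A^t$, and distributions $(\lambda_M)_{M\in F}$ such that:*

*(a) for every $\pi$ in the support of $\rho$ and every cell $y$,*

$$\sum_{M\in F}w_M\,v_M(y,\pi(y))\ge \frac{W}{2|A^t|};$$

*(b) for every $M\in F$, independent draws $\omega\sim P_M^\rho$ and $g\sim\lambda_M$ satisfy $\Pr(\omega\not\subseteq g)=d(P_M^\rho)$.*

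We select $F$, $\rho$ and the $\lambda_M$ by a fixed function of the weights and the agent's awareness.

### 3.4 The Full Agent

Algorithm 1 penalizes models that vote for corrected actions. It may penalize the true model too, but only when that model decodes a state wrongly. If this happens often, the audit will probably reveal a variable, and the round's penalties are then cancelled. Earlier rounds' updates are conserved, so the agent pays for $L$ only once.

> **Algorithm 1: Learning with Audits.** Repeat the following *round*.
>
> 1. Save the weights. Set $z=0$, and let $Y$ be the number of cells.
> 2. While $z<44\sqrt Y$, play a lesson:
>    - Let $B$ be the known actions. Obtain $F$, $\rho$ and $(\lambda_M)$ from Lemma 4.
>    - Follow $\pi\sim\rho$ until the first correction, if any. Finish the episode with uniformly random known actions.
>    - If the lesson is recorded and its first correction, received in cell $y$, names an action in $B$, make an *update*. That is, multiply $w_M$ by $1-v_M(y,\pi(y))/2$ for each $M\in F$, and add $1/|B|$ to $z$.
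> 3. Let $h$ be the number of recorded lessons in this round. Replay each one twice:
>    - Draw a fresh policy from that lesson's plan and follow it for $T$ steps. Finish with uniformly random known actions.
>    - Here $T$ satisfies $\gamma^T\le2^{-n}$, where $n$ is the current episode. It is also so large that, in every model on that lesson's committee, the plan first visits some state after step $T$ with probability at most $e^{-h}/(2h)$.
> 4. Use (4) to compare each state of this audit with the audit's first state in the same cell. If a variable is named, stop asking, add it, and restore the saved weights of the remaining models. Otherwise the round *fails*.

A suitable $T$ exists because the committee and its state spaces are finite. By Lemma 1, the agent is regular.

**Lemma 5.** *With probability at least $1-\delta$, the number of corrected lessons over the whole run of Algorithm 1 is at most*

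$$46\,|A^+|\Big(2L+\sqrt{|\mathcal S|}\,\big(29+5\ln(1/\delta)\big)\Big).$$

Lemmas 2 and 5 give our main result.

**Theorem 1.** *Consider an FMDP of description length $L$ whose optimal policies are proper, and an agent with any initial awareness that follows Algorithm 1. Almost surely, every episode ends, the expert speaks finitely often, and $\mathit{Err}(1,N)$ converges to a limit of at most $\beta$. Moreover, for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathit{Err}(1,N)\le\beta+\epsilon\quad\text{for all }N\ge c\,\tau_\epsilon\,|A^+|\Big(\sqrt{|\mathcal S|}\,\ln\frac2\delta+L\Big).$$

The algorithm is not given $L$, $|\mathcal S|$, $|A^+|$, $\epsilon$, $\delta$ or the tolerance. The limit $\beta$ cannot be lowered in general. In a deterministic one-step problem whose only known action loses exactly $\beta$, no correction is ever made.

## 4 Further Results

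### 4.1 Other Rules for Questions

A *conflict* is a set of corrections, received in one cell, that form a cycle $a_1\prec a_2\prec\dots\prec a_j\prec a_1$. An agent is *conflict-driven* if it asks (4) only about steps in a conflict. Taking $j=2$ gives the conflicts illustrated by Innes and Lascarides. In the other direction, an *excluding question* is (4) with the answer restricted to variables outside $\mathcal X^t$.

**Theorem 2.** *There are regular agents with the following guarantees, from any initial awareness.*

*(a) A conflict-driven agent receives at most $2|A^+||\mathcal S|$ corrections and asks at most $|A^+||\mathcal X^+|$ questions. It uses only a lookup table, and the FMDP may have arbitrary real parameters.*

*(b) An agent asking at most one excluding question per correction receives $O(|A^+|(L+\ln|\mathcal S|))$ corrections.*

*Both conclusions of Lemma 2 therefore apply, with these bounds as $C$.*

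Part (a) removes the relevance assumption and supplies a rate while asking only after conflicts.

### 4.2 Hard Problems

**Theorem 3.** *Let $|\mathcal S|=2^{u+3}$ with $u\ge2$, and let $|A^+|=k\ge2$. Fix any tolerance, any agent and any $N$. In each case below, there are an FMDP with one-step episodes, an initial awareness and a truthful expert for which $\mathbb E\,\mathit{Err}(1,N)\ge1/64$.*

*(a) The agent may ask (4) about any pairs of states, and $N\le\sqrt{|\mathcal S|}/8$.*

*(b) The agent is conflict-driven, and $N\le k|\mathcal S|^{1-1/k}/44$.*

*(c) The agent is fully aware, and $N\le\ell/2$ for a power of two $\ell\le2^u$.*

*In (a) and (b), only one variable is hidden, each variable has at most one parent, and $L=O_k(u\log u)$. In (c), $L=O_k(\ell+u\log u)$.*

Since $\mathit{Err}\le1$, these bounds rule out error at most $\beta+\epsilon$ with probability $1-\delta$ whenever $\beta+\epsilon+\delta<1/64$. Fix such parameters, together with $\mu$ and $k$. For description lengths between a sufficiently large multiple of $u\log u$ and $|\mathcal S|$, the worst-case number of episodes is therefore

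$$\Theta\big(\sqrt{|\mathcal S|}+L\big).$$

Part (b) applies to the algorithm of Innes and Lascarides. Their other trigger for a question, an unexplained reward, never occurs in this example. With three actions, their agent needs $\Omega(|\mathcal S|^{2/3})$ episodes on problems where Algorithm 1 needs $O(|\mathcal S|^{1/2})$. With $k\ge\log_2|\mathcal S|$, part (b) becomes $\Omega(k|\mathcal S|)$ and matches Theorem 2(a).

## 5 Related Work

The task, the expert and question (4) are due to Innes and Lascarides (2019). We know of no earlier finite-time bound for their setting. Halpern, Rong and Saxena (2010) give upper and lower bounds for an agent that discovers actions through a special explore move. Zhu et al. (2025) prove regret bounds for an agent that becomes aware of states by reaching them. In our problem a visited state may be indistinguishable from a familiar one, and this is what produces the square root.

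Osband and Van Roy (2014) bound regret in FMDPs of known structure, and Rosenberg and Mansour (2021) do so for unknown structure. Both assume that every variable is observed. Theorem 3(a) shows that one hidden variable rules out bounds polynomial in the description, despite the expert's help. Teachers who name a distinguishing feature also appear in classification (Dasgupta et al., 2018). There the feature separates whole components of the domain, whereas ours need only separate two states.

Our weight updates follow Littlestone and Warmuth (1994), and plurality voting when only errors are reported appears in Auer and Long (1999). Lemma 3 adapts the matching and birthday arguments of property testing (Fischer et al., 2002; Dolev and Ron, 2011). The closest statements are Lemmas 2.1 and 2.2 of Chen, Fei and Patel (2024), which depend on the number of vertices of a violation graph. Our vertices are sets of states, so we need a bound in the number of cells. We also need non-identical samples and an exponential tail.

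## 6 Conclusion

For a fixed number of actions, overcoming unawareness costs an additive $\Theta(\sqrt{|\mathcal S|})$ episodes. Waiting for conflicting advice can raise this cost, and excluding known variables from the answers removes it.

Theorem 1 bounds experience only. Algorithm 1 is not computationally efficient, and an audit may ask one question per state encountered. We have not shown that the dependence on $|A^+|$, $\mu$ or $\epsilon$ is optimal, and we do not treat $\gamma=1$. The exact rate for conflict-driven agents with few actions also remains open.

## Technical Supplement

We use four standard results.

- **Azuma–Hoeffding.** A sum of at most $N$ martingale differences, each with conditional range of length at most 1, exceeds $r$ in absolute value with probability at most $2e^{-2r^2/N}$.
- **Ville's inequality.** A non-negative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$.
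- **Nash (1951).** Every finite game has an equilibrium in mixed strategies.
- **Negative association** (Dubhashi and Ranjan, 1998). Throw balls independently, not necessarily identically, into bins, and let $n_y$ count the balls in bin $y$. Then $\mathbb E\prod_y f_y(n_y)\le\prod_y\mathbb E f_y(n_y)$ for non-negative, non-increasing functions $f_y$.

For a regular agent, we define the *full run* of an episode as follows. Take the initial part during which the agent follows its drawn policy, and extend it under that policy with fresh randomness until termination, or forever. Given the past, the full run of episode $n$ is distributed as a run of $\rho_n$. Here and below, the past includes true states and earlier full runs.

### A. Proof of Lemma 1

Fix a policy $\pi$ and a state $s$. From $s$, the policy can reach a terminal state or a state where its action is suboptimal. Otherwise, using $\pi$ on the states reachable from $s$ and an optimal policy elsewhere would give an improper optimal policy. A shortest such path has fewer than $|\mathcal S|$ transitions. There are finitely many pairs $(\pi,s)$, so these paths all have probability at least some $p>0$.

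After $\kappa+\mu+1$ uncorrected steps within an episode, (1) and (2) hold until the next correction. Put $H=\kappa+\mu+1+|\mathcal S|$. From any history, following $\pi$ therefore produces termination or a correction within $H$ steps with probability at least $p$. This proves (a).

For (b), let $\pi$ choose the best known action in each state. Any correction of $\pi$ names a new action. Under uniform play, each stretch of $H$ steps thus ends the episode or reveals an action with probability at least $p|A^+|^{-H}$. Only finitely many actions can be revealed. ∎

### B. Proof of Lemma 2

**Concentration.** Let $\tilde G^n$ be the return of the full run. Let $G^n_\circ$ be $\hat G^n_m$ at the episode's first suboptimal action, or $G^n$ if there is none. By the Bellman equation, $\hat G^n_m$ stopped at that action or at termination is a bounded martingale. Hence

$$\xi_n=\bar V-\mathit{Err}(\rho_n)-\tilde G^n,\qquad \xi'_n=\bar V-G^n_\circ$$

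are martingale differences, each with conditional range of length at most 1.

Put $k=2C+1$ and $r=\epsilon N/12$. Let $E_N$ be the event that $|\sum_I\xi_n|\le r$ and $|\sum_I\xi'_n|\le r$ for every union $I$ of at most $k$ intervals in $\{1,\dots,N\}$. Such a set is determined by at most $2k$ boundaries among $N+1$ positions. For $N\ge2k$, Azuma–Hoeffding gives

$$\Pr(E_N^c)\le4\Big(\frac{e(N+1)}{2k}\Big)^{2k}e^{-\epsilon^2N/72}.$$

For $N\ge N_0=c\,\tau_\epsilon(C+\ln(1/\delta))$, this is at most $4e^{-\epsilon^2N/144}$, and the sum over all such $N$ is at most $\delta$. Now fix $N\ge N_0$. Assume that $E_N$ holds and that at most $C$ lessons are corrected.

**One block.** Let $x_n=\bar V-G^n-\beta\in[-2,1]$. Cut $\{1,\dots,N\}$ into *blocks*, starting one at episode 1 and at every corrected episode. In a block starting at $n'$, let $l$ be the last episode after $n'$ with a suboptimal action, or $l=n'$ if there is none. Call the block's episodes after $l$ its *tail*.

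We claim that $\sum_{n=n'}^l x_n\le\mu+1$. This is immediate if $l\le n'+\mu$. Otherwise (1) and (3) held at some step of the uncorrected episode $l$, so (2) failed there. Replacing $\hat G^l_m$ by $G^l$ changes the left side of (2) by at most 1, so $\sum_{n=n'}^l x_n\le1$.

In the tail, $G^n=G^n_\circ$, so $x_n\le\xi'_n$. Thus

$$\sum_{\text{block}}x_n\le\mu+1+\sum_{\text{tail}}\xi'_n. \tag{5}$$

**Blocks containing a lesson.** Such a block starts at episode 1, starts at a corrected lesson, or crosses the end of an audit. Each audit follows a corrected lesson, so there are at most $C$ audits and at most $k$ such blocks. By (5), they contribute at most $k(\mu+1)+r$ to $\sum_n x_n$.

**Recorded lessons.** Let $K$ be the set of recorded lessons $i\le N$ with $\mathit{Err}(\rho_i)>\beta$. The uncorrected recorded lessons up to $N$ form at most $C$ maximal intervals. Each interval is a block with its first episode removed, and has a constant plan. So the uncorrected members of $K$ are a union of some of these intervals.

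On each interval, (5) and $x_{n'}\ge-2$ give $\sum x_i\le\mu+3+\sum_{\text{tail}}\xi'_i$. Also $G^i=\tilde G^i$ there, so $\mathit{Err}(\rho_i)-\beta=x_i-\xi_i$. Adding at most 1 for each corrected member of $K$, we obtain

$$\sum_{i\in K}(\mathit{Err}(\rho_i)-\beta)\le C(\mu+4)+2r. \tag{6}$$

**The remaining blocks.** These consist of replays, and their union has at most one interval per audit. A replay has $G^n\ge\tilde G^n-2^{-n}$, so

$$x_n\le\mathit{Err}(\rho_n)-\beta+\xi_n+2^{-n}.$$

Each recorded lesson is replayed at most twice. By (6), these blocks contribute at most $2C(\mu+4)+5r+1$. Altogether,

$$\sum_{n\le N}x_n\le12C(\mu+1)+6r\le\epsilon N,$$

which proves the first claim.

**The limit.** If finitely many lessons are corrected, then eventually every episode is an uncorrected lesson with the same plan $\rho$. By Azuma–Hoeffding and Borel–Cantelli, $\frac1N\sum_{n\le N}\xi_n\to0$ almost surely. Hence $\mathit{Err}(1,N)\to\mathit{Err}(\rho)$. Applying the first claim for every $C$, with $\epsilon,\delta\to0$, shows that $\mathit{Err}(\rho)\le\beta$ almost surely. ∎

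### C. Proof of Lemma 3

Say that an ordered pair $(\omega,\omega')$ *clashes* if there are distinct states $s\in\omega$ and $s'\in\omega'$ in one cell. We allow $\omega=\omega'$. Fix a witness $(s,s')$ for each clashing pair.

Among symmetric non-negative functions $f_i$ on clashing pairs satisfying

$$\sum_{\omega'}f_i(\omega,\omega')\le P_i(\omega)\quad\text{for all }\omega, \tag{7}$$

choose one of maximum total mass. By maximality, the sets $\omega$ for which (7) is strict clash neither with themselves nor with each other. Their union therefore lies in a decoder. The other sets have total probability at most the mass of $f_i$, so this mass is at least $d(P_i)$.

Colour the states red or blue, independently and uniformly. A witness is coloured (red, blue) with probability $1/4$. So we can fix a colouring for which the pairs with such witnesses have mass $\Lambda\ge\frac14\sum_i d(P_i)$, summed over $i$. Let $p_{iy}$ be the $f_i$-mass of those pairs whose witness lies in cell $y$, and put $\Lambda_y=\sum_ip_{iy}$.

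By (7), we can randomly give the first sample from $P_i$ at most one cell as a label, so that label $y$ has probability $p_{iy}$ and implies that the sample contains a red state of $y$. By symmetry of $f_i$, we can do the same for the second sample with blue states. Label all samples independently. If a first sample and a second sample share a label, the union has two states in that cell.

Let $I_y$ indicate that some first sample has label $y$. Then $\Pr(I_y=1)\ge1-e^{-\Lambda_y}$. The probability that no label is shared is

$$\mathbb E\prod_i\Big(1-\sum_yp_{iy}I_y\Big)\le\mathbb E\prod_ye^{-\Lambda_yI_y}\le\prod_y\big(1-(1-e^{-\Lambda_y})^2\big).$$

The last step uses negative association, with an extra bin for unlabelled samples.

For $\theta\in(0,1]$ and $z=e^{-\Lambda_y}$, the factor for $y$ is $z(2-z)$, and

$$\ln\big(z(2-z)\big)+\theta\Lambda_y\le(1-\theta)\ln z+1-z\le(1-\theta)\ln(1-\theta)+\theta\le\theta^2,$$

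with $0\ln0=0$. So the product is at most $\exp(\theta^2Y-\theta\Lambda)$. Take $\theta=1/\sqrt Y$. ∎

### D. Proof of Lemma 4

Consider a finite game between the agent and the members of $F$. The agent picks a map $\pi$ from cells to $A^t$, and each $M$ picks a decoder $g_M$. Player $M$ receives $-P_M^\pi(\omega\not\subseteq g_M)$. The agent receives

$$\sum_y\sum_{M\in F}w_M\,\mathbf 1\big[b_M(g_M(y))=\pi(y)\big].$$

Let $(\rho,(\lambda_M))$ be a mixed equilibrium. Statement (b) says exactly that $\lambda_M$ is a best response.

Every $\pi$ in the support of $\rho$ is also a best response. The agent's payoff is a sum over cells, so $\pi(y)$ maximizes $\sum_Mw_Mv_M(y,a)$ over $a\in A^t$ for every $y$. These $|A^t|$ numbers sum to at least $W/2$, which gives (a). ∎

### E. Proofs of Lemma 5 and Theorem 1

**The true model's penalty in one round.** Condition on the past at the start of a round with $Y$ cells, and put $\theta=1/\sqrt Y$. Index its recorded lessons by $i=1,\dots,h$, where $h$ may be infinite.

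If $M^+$ is on the committee of lesson $i$, let $d_i=d(P_{M^+}^{\rho_i})$. If that lesson also makes an update, let $v_i$ be the value $v_{M^+}(y,\pi(y))$ used in it. In all other cases these quantities are zero. Note that $d_i$ is determined before lesson $i$.

Suppose an update comes from a correction at the true state $s$ in cell $y$. A known action is strictly better than $\pi(y)$ at $s$, so $b_{M^+}(s)\ne\pi(y)$. Any decoder that makes $M^+$ vote for $\pi(y)$ therefore has $g(y)\ne s$. The set $\omega_i$ visited by the full run contains $s$, so

$$v_i\le\lambda_{M^+}\{g:\omega_i\not\subseteq g\}.$$

By Lemma 4(b), $\mathbb E[v_i\mid\text{past}]\le d_i$. Since $v_i\in[0,1]$ and $e^{\theta/5}-1\le\theta/4$, convexity gives $\mathbb E[e^{\theta v_i/5}\mid\text{past}]\le e^{\theta d_i/4}$. Optional stopping for the resulting non-negative supermartingale yields

$$\mathbb E\Big[\mathbf 1[h<\infty]\exp\Big(\frac\theta5\sum_{i\le h}v_i-\frac\theta4\sum_{i\le h}d_i\Big)\Big]\le1. \tag{8}$$

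Now condition on the past at the start of the audit. Consider the replays of lessons whose committee included $M^+$. Their plans are already fixed, so their full runs are independent. By the choice of $T$, with probability at least $1-e^{-h}$ the agent actually visits every state of these full runs. If it visits two distinct states in one cell, step 4 reveals a variable. Lemma 3 thus gives

$$\Pr(\text{the round fails}\mid\text{past})\le\exp\Big(1-\frac\theta4\sum_{i\le h}d_i\Big)+e^{-h}. \tag{9}$$

Let $\zeta=\sum_{i\le h}v_i$ if the round is completed and fails, and $\zeta=0$ otherwise. Using (8), (9) and $\theta\sum_{i\le h} v_i\le h$, we get

$$\mathbb E\,e^{\theta\zeta/5}\le1+e+1<e^2. \tag{10}$$

**All rounds.** Let $Y_j$ and $\zeta_j$ refer to round $j$, with both set to zero if that round never starts. Apply Jensen's inequality to (10) with the exponent $\sqrt{Y_j/|\mathcal S|}\le1$. This shows that

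$$\exp\Big(\frac{1}{5\sqrt{|\mathcal S|}}\sum_{j\le J}\big(\zeta_j-10\sqrt{Y_j}\big)\Big)$$

is a supermartingale in $J$. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{j\le J}\zeta_j\le10\sum_{j\le J}\sqrt{Y_j}+5\sqrt{|\mathcal S|}\ln(1/\delta)\quad\text{for all }J. \tag{11}$$

**The potential.** The true model is never discarded. So $\Phi=\ln(W/w_{M^+})$ is non-negative, and initially $\Phi\le L\ln4\le2L$. Discarding models cannot increase $\Phi$. Neither can a round that reveals a variable, since its updates are undone.

By Lemma 4(a), an update lowers $\ln W$ by at least $1/(4|B|)$. It lowers $\ln w_{M^+}$ by $-\ln(1-v_i/2)\le v_i$. A failed round ends with $z\ge44\sqrt{Y_j}$, so its net change to $\Phi$ is at most $\zeta_j-11\sqrt{Y_j}$. After $J$ completed rounds,

$$11\sum_{j\le J,\ j\text{ failed}}\sqrt{Y_j}\le2L+\sum_{j\le J}\zeta_j. \tag{12}$$

Each new variable at least doubles the number of cells. The rounds that reveal one therefore have

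$$\sum\sqrt{Y_j}\le\sqrt{|\mathcal S|}\sum_{i\ge1}2^{-i/2}<\frac{27}{11}\sqrt{|\mathcal S|}.$$

Combining this with (11) and (12) gives

$$\sum_{j\le J}\sqrt{Y_j}\le2L+\sqrt{|\mathcal S|}\,\big(27+5\ln(1/\delta)\big).$$

So only finitely many rounds are completed. The final, uncompleted round adds at most $\sqrt{|\mathcal S|}$ to the sum.

Round $j$ has at most one unrecorded corrected lesson and at most $44|A^+|\sqrt{Y_j}+1$ updates. Together these number at most $46|A^+|\sqrt{Y_j}$. Every other corrected lesson reveals an action, which happens at most $|A^+|$ times overall. Summing over rounds proves Lemma 5.

**Theorem 1.** Apply Lemmas 2 and 5, each with $\delta/2$, to obtain the finite-time bound. Letting $\delta\to0$ in Lemma 5 shows that almost surely there are finitely many corrected lessons, and hence finitely many replays. Each of these episodes is finite by Lemma 1, so the expert speaks finitely often. Convergence follows from Lemma 2. ∎

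### F. Proof of Theorem 2

Both agents treat every episode as a lesson and change policy only when corrected. Once their corrections are bounded, Lemma 1(a) shows that they are regular.

**(a)** The agent stores a current action for each cell. When corrected in that cell, it stores the step and adopts the recommended action.

If it has held that action in that cell before, the intervening corrections form a conflict of length at most $|A^+|$. The states involved cannot all be equal, since strict inequalities between the numbers $Q_+(s,\cdot)$ cannot form a cycle. Comparing consecutive states of the conflict thus reveals a new variable within $|A^+|$ questions. The agent then restarts its table with the finer cells.

A table with $Y$ cells receives at most $(|A^+|-1)Y+1\le|A^+|Y$ corrections. Successive values of $Y$ at least double and never exceed $|\mathcal S|$, so they sum to at most $2|\mathcal S|$. There are at most $|\mathcal X^+|$ conflicts.

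**(b)** A *hypothesis* is a model $M$ together with one of its states $s^\circ$. Give it weight $4^{-|M|}/|\mathcal S_M|$, where $\mathcal S_M$ is the state space of $M$, and discard incompatible models as in Section 3.3. In cell $y$, the hypothesis votes for $b_M(s)$, where $s$ agrees with $y$ on known variables and with $s^\circ$ on the others. The agent takes the action with the greatest weight of votes.

When a correction names a known action, the agent asks the excluding question about the corrected state and the first state of episode 1. If no variable is named, it deletes all hypotheses that voted for the corrected action. This removes at least a fraction $1/|A^+|$ of the weight.

The hypothesis consisting of $M^+$ and the true first state is never deleted. Whenever no variable is named, it has reconstructed the corrected state exactly and voted for the best known action there. Its weight is $4^{-L}/|\mathcal S|$, so there are at most $|A^+|(2L+\ln|\mathcal S|)$ deletion steps. Every other correction reveals an action or a variable, and there are at most $|A^+|+\log_2|\mathcal S|$ of those. ∎

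### G. Proof of Theorem 3

**The problem.** Use binary variables $U_1,\dots,U_u,Z,E,R$ and actions $1,\dots,k$. Put $D=2^u=|\mathcal S|/8$ and $\gamma=1/2$, and let the reward be $R/4$. At the start, $U=(U_1,\dots,U_u)$ and $Z$ are independent and uniform, and $E=R=0$. States with $E=1$ are terminal.

Every action $a$ sets $U=0$, $Z=0$ and $E=1$. It sets $R=1$ with probability $q(Z,a)$, and $R=0$ otherwise. To define $q$, rank the actions as

$$1\prec2\prec\dots\prec k\quad\text{if }Z=0,\qquad 2\prec\dots\prec k\prec1\quad\text{if }Z=1.$$

The top action has $q=1$. For $i<k$, the $i$-th action from the bottom has $q=(i-1)/(2k)$. An action chosen independently of $Z$ misses the top with probability at least $1/2$, so its expected loss is at least $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$. The description has length $O_k(u\log u)$.

The agent is initially aware of everything except $Z$. The expert corrects $a$ by naming its cyclic successor, which is better whenever $a$ is suboptimal. It answers (4) with the first differing variable in a fixed order that puts $Z$ last.

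**(a) and (b).** Take $j=2$ in (a) and $j=k$ in (b). Let $H_n$ be the event that no value of $U$ occurs $j$ times among the first $n$ start states.

In (a), on $H_n$, each of these start states differs in $U$ or $E$ from every other state encountered so far. No answer then names $Z$ or depends on its current value. In (b), a conflict requires corrections of all $k$ actions in one cell. Each episode has one step, so on $H_n$ no question has yet been asked.

In both cases, given $H_n$, the value of $Z$ in episode $n$ is uniform and independent of the action. For $n\le jD^{1-1/j}/(2e)$,

$$\Pr(H_n^c)\le\binom nj D^{1-j}\le\Big(\frac{en}{j}\Big)^jD^{1-j}\le2^{-j}\le\frac14 .$$

The stated bounds on $N$ put every $n\le N$ in this range, because $e\sqrt8<8$ and $16e<44$. The expected loss on $H_n^c$ is non-negative, since every start state has optimal value $1/8$. So each episode has expected loss at least $3/128>1/64$.

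**(c)** Let the agent know all variables. Replace $q(Z,a)$ by $q(f(U_1,\dots,U_{\log_2\ell}),a)$, where $f$ is a uniformly random binary table with $\ell$ entries. Every such problem has $L=O_k(\ell+u\log u)$ and $\bar V=1/8$.

The history before an action depends on $f$ only through the entries used in earlier episodes. In episode $n\le\ell/2$, the current entry is unused with probability at least $1/2$, and is then uniform and independent of the action. Averaged over $f$, each of the first $N$ episodes has expected loss at least $1/64$. Hence some fixed $f$ has $\mathbb E\,\mathit{Err}(1,N)\ge1/64$. ∎
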